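# On the Convergence Time of Base Station Selection in Rayleigh Fading Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the time that $K$ selfish transmitters, each selecting one of $S$ base stations (BS), need to reach an exact Nash equilibrium (NE). Channels are independent and Rayleigh. Mean gains and bandwidths have bounded spread, and the signal to noise ratio lies in a specified polynomial range. Let $Q=\exp(O(\ln^{10}(S/\delta)))$, which does not depend on $K$. We prove that, with probability at least $1-\delta$, every $1/(QK^2)$-approximate NE is an exact NE. On the same event, best responses in random order reach a NE from every initial profile in $O(K\ln K)+QK$ expected updates. For fixed $S$, the expected time from the worst initial profile is $(1+o(1))K\ln K$, which is the time needed just to poll every transmitter once. The order of the updates matters. For identically distributed channels, equal bandwidths, a signal to noise ratio of at least one per BS and $K\geqslant S^6$, there is, with high probability as $S\to\infty$, a sequence of $2^{\Omega(\sqrt S)}$ strictly improving best responses.

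## I. Introduction

In the BS selection game of Perlaza, Belmega, Lasaulce and Debbah [1], each of $K$ transmitters chooses one of $S$ orthogonal BSs to maximize its own spectral efficiency. The game has an exact potential [2]. Hence, if randomly chosen transmitters improve their choices one at a time, the network ends at a NE. This is useful only if it happens before the channels change. However, the bound given in [1] is the number of profiles, $S^K$, although the simulations there stop after a few updates.

The difficulty is the following. The interference at a BS is a subset sum of channel gains, so it takes exponentially many values. Even with random channels, a move can therefore raise the potential by an exponentially small amount.

The closest earlier results are these. In [3], the equilibria of the same game are studied further, but the time to reach them is not. When bandwidths are equal and the gain of each transmitter is the same at all BSs, the game is load balancing on identical machines. For that case, a polynomial bound for random order and an exponential bound for specially chosen weights and order are given in [4]. For equal bandwidths and general gains, the potential is essentially the Nash social welfare, for which local search has a pseudo-polynomial bound [5]. Such a bound says nothing about real-valued gains. In [6], best responses are analyzed when all values of the potential are independent, whereas here $KS$ random variables determine all $S^K$ values. Smoothed analysis [7], [8], [9], [10] bounds the length of *all* improving sequences for objectives that are linear in the random data. In [11], it is shown that such sequences can be superpolynomially long for Max-Cut when three vertices may move at once.

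In this paper, we bound the convergence time for independent Rayleigh channels. We assume that mean gains and bandwidths vary by a bounded factor and that the noise lies in the range (1) below. With $Q=\exp(O(\ln^{10}(S/\delta)))$, the results are as follows.

1. With probability at least $1-\delta$, every $1/(QK^2)$-approximate NE is exact, and there are at most $Q^S$ equilibria (Theorem 8).
2. With the same probability, best responses in random order converge from every profile in $O(K\ln K)+QK$ expected updates (Theorem 10). This holds for all $K$ and $S$.
3. For fixed $S$, the expected time from the worst profile is asymptotic to $K\ln K$, in probability (Theorem 11).
4. For identically distributed channels, equal bandwidths, a signal to noise ratio (SNR) of at least one per BS and $K\geqslant S^6$, some sequence of best responses has length $2^{\Omega(\sqrt S)}$ with high probability (Theorem 13).

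By the last result, an argument that bounds all improving sequences cannot prove the second. Instead, we show that in a heavily loaded network every approximate NE agrees with the maximizer of the potential, except on a fixed set of polylogarithmically many transmitters per BS.

## II. System Model

*Notation:* Logarithms are natural and $\ln^+z=\max(0,\ln z)$. The letters $c$ and $C$ denote positive constants which depend only on the parameter $\beta$ below and may change from line to line.

There are $K\geqslant2$ transmitters and $S\geqslant2$ BSs, and we put $n=\lceil K/S\rceil$. BS $s$ has bandwidth $B_s$ and noise power $N_0B_s$, and $B=\sum_sB_s$. Each transmitter uses its full power $p_{\max}$ [1, Prop. 5]. The gains $g_{k,s}$ are independent exponential variables with means $a_{k,s}$, and $M_k=\max_sg_{k,s}$. Let $w_s=SB_s/B$ and $\nu=N_0B/(Sp_{\max})$. In Sections III and IV we assume that, for a constant $\beta\geqslant1$,

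$$\beta^{-1}\leqslant a_{k,s}\leqslant1,\qquad \beta^{-1}\leqslant w_s\leqslant\beta,\qquad (KS)^{-\beta}\leqslant\nu\leqslant\beta n. \tag{1}$$

The condition on $\nu$ covers both regimes of [1], namely a fixed SNR $p_{\max}/(N_0B)$ and a total bandwidth proportional to $K$.

A profile $\boldsymbol x$ assigns a BS $x_k$ to each transmitter $k$. The *cell* of BS $s$ is $\mathcal K_s=\{k:x_k=s\}$. Define

$$Z_s=\nu+\frac1{w_s}\sum_{k\in\mathcal K_s}g_{k,s},\qquad v_{k,s}=\frac{g_{k,s}}{Z_s},\qquad \phi(\boldsymbol x)=\sum_sw_s\ln Z_s.$$

Up to the common factor $1/(S\ln2)$, the spectral efficiency that $k$ obtains at BS $s$ when the others stay in place is

$$u_{k,s}=\begin{cases}-w_s\ln(1-v_{k,s}/w_s)&\text{if }s=x_k,\\ w_s\ln(1+v_{k,s}/w_s)&\text{otherwise.}\end{cases}$$

We write $u_k=u_{k,x_k}$. Moving $k$ to $s$ changes $\phi$ by $u_{k,s}-u_k$. Almost surely, distinct profiles have distinct potentials. We denote the maximizer of $\phi$ by $\boldsymbol x^*$ and mark its quantities with a star. The *deficit* of $\boldsymbol x$ is $D=\phi(\boldsymbol x^*)-\phi(\boldsymbol x)$.

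*Definition 1 (Approximate NE):* The regret of $k$ is $r_k=\max_su_{k,s}-u_k$, and the total regret is $R=\sum_kr_k$. A profile is an $\varepsilon$-NE if $r_k\leqslant\varepsilon$ for all $k$. It is a NE if $R=0$.

*Definition 2 (Dynamics):* In each step of *random polling*, a uniformly chosen transmitter plays a best response. In each step of the *random walk*, a uniformly chosen strictly improving move is made. Given the channels, $T_{\rm poll}$ and $T_{\rm walk}$ denote the expected numbers of steps until a NE is reached, maximized over the initial profile.

These are the dynamics of [1, Fig. 2] and [1, Def. 8], respectively.

Fix $\delta\in(0,1/2]$ and set

$$\ell=C_0\ln(S/\delta),\qquad \varepsilon_0=e^{-\ell}/n^2,\qquad Q=\exp\left(C_1\ln^{10}(S/\delta)\right).$$

Here $C_0$ is chosen large in terms of $\beta$, and then $C_1$ is chosen large in terms of $C_0$ and $\beta$. The constants $c,C$ do not depend on $C_0$, so $\ell$ may be assumed larger than any of them. An event is *negligible* if its probability is at most $C(S\ell)^Ce^{-c\ell}$. The union of the negligible events discarded below has probability at most $\delta$.

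## III. Structure of the Approximate Equilibria

### A. Bounds on the Loads

We use two elementary facts. Call the transmitter with the largest gain in a nonempty cell its *leader*. Then

$$u_{k,s}\geqslant\frac1{Z_s/g_{k,s}+\beta},\qquad \sum_{k\in\mathcal K_s,\ k\text{ not the leader}}u_k\leqslant2w_s. \tag{2}$$

The first follows from $\ln(1+z)\geqslant z/(1+z)$. For the second, a non-leader has $v_{k,s}\leqslant w_s/2$, hence $u_k\leqslant2v_{k,s}$, and $\sum_{k\in\mathcal K_s}v_{k,s}\leqslant w_s$.

Call a gain *strong* if it is at least $1/(8\beta)$. A gain fails to be strong with probability at most $1/8$. Thus, among any $j$ given gains, more than half are strong, except with probability $2^j8^{-j/2}=2^{-j/2}$.

*Proposition 3:* Outside a negligible event, every profile satisfies $Z_s\leqslant\bar Z:=CnS\ell$ for all $s$ and $D\leqslant CS(\ln K+\ell)$. Moreover, every $\varepsilon_0$-NE satisfies $|\mathcal K_s|\leqslant Cn\ell$ and $Z_s\leqslant Cn\ell^2$ for all $s$.

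*Proof:* The sum $\sum_kM_k\mathbb 1_{\{M_k>\ell\}}$ has mean at most $KS(\ell+1)e^{-\ell}$. By Markov's inequality, it is at most $n$ outside a negligible event. Then every profile has

$$Z_s\leqslant C(n+\ell|\mathcal K_s|)\quad\text{and}\quad\sum_sZ_s\leqslant CnS\ell.$$

The bound on $D$ follows from $D\leqslant S\ln(\bar Z/\nu)$.

It remains to bound the cells. If $S\leqslant\ell$, then $K\leqslant n\ell$ and we are done. Otherwise, by Markov's inequality, except with probability $S2^{-\ell/2}$, all but $n$ transmitters have strong gains at more than half of the BSs. In any profile, more than half of the BSs have $Z_s\leqslant Cn\ell$. By (2), in an $\varepsilon_0$-NE each of these transmitters has $u_k\geqslant c/(n\ell)$. The second part of (2) now gives $|\mathcal K_s|\leqslant1+n+Cn\ell$. ∎

We call the network *light* if $n\leqslant\ell^8$ and *heavy* otherwise. Put $c_0=1/(216\beta)$, and call a profile *loaded* if $Z_s\geqslant c_0n$ for all $s$.

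*Proposition 4:* In a heavy network, outside a negligible event, $M_k\leqslant\sqrt n$ for all $k$, and every profile satisfies

$$R\geqslant\frac{K}{4\beta(8Z_t+1)}-2S\quad\text{for all }t. \tag{3}$$

Consequently, every profile with $R<S$, and in particular every $\varepsilon_0$-NE, is loaded.

*Proof:* The first claim fails with probability at most $nS^2e^{-\sqrt n}$. Except with probability $S2^{-K/2}$, each BS $t$ has strong gains from at least $K/2$ transmitters. Both probabilities are negligible.

Since $K\geqslant nS/2\geqslant4S$, at least $K/4$ of these transmitters are not leaders. Summing $u_{k,t}-u_k$ over them and using (2) gives (3). If $Z_t<c_0n$, the first term in (3) is at least $3S$, so $R\geqslant S$. Finally, $K\varepsilon_0<S$. ∎

In a loaded profile of a heavy network, all $v_{k,s}$ are therefore at most $1/(4\beta)$. Whenever this is so, we have $|u_{k,s}-v_{k,s}|\leqslant\beta v_{k,s}^2$, and for every $\varepsilon\geqslant0$,

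$$u_{k,t}\geqslant u_{k,s}-\varepsilon\quad\Longrightarrow\quad v_{k,t}\geqslant v_{k,s}(1-2\beta v_{k,s})-\varepsilon. \tag{4}$$

Indeed, (4) is trivial if $v_{k,t}\geqslant v_{k,s}$. Otherwise, both approximation errors are at most $\beta v_{k,s}^2$.

### B. Near Ties at the Maximizer of the Potential

In this subsection the network is heavy. Write $g_k=g_{k,x_k^*}$ and $q_k=v^*_{k,x_k^*}$. For $t\neq x_k^*$, let $\theta_{k,t}$ be the value of $g_{k,t}$ that would make $k$ indifferent between $x^*_k$ and $t$, that is,

$$w_t\ln\left(1+\frac{\theta_{k,t}}{w_tZ_t^*}\right)=u_k^*.$$

Put $\tau_{k,t}=\theta_{k,t}/a_{k,t}$. These numbers are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\boldsymbol x^*$ and $(g_k)_k$. Since $\boldsymbol x^*$ is a NE, $g_{k,t}\leqslant\theta_{k,t}$.

By Props. 3 and 4, outside a negligible event,

$$|\mathcal K_s^*|\leqslant Cn\ell,\qquad c_0n\leqslant Z_s^*\leqslant Cn\ell^2,\qquad g_k\leqslant\sqrt n\qquad\text{for all }s,k. \tag{5}$$

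The event (5) belongs to $\mathcal F$. On it,

$$q_k\leqslant\frac{Cg_k}n,\qquad v^*_{k,t}\leqslant\frac{\theta_{k,t}}{Z_t^*}\leqslant q_k(1+Cq_k)\leqslant2q_k,\qquad M_k\leqslant Cn\ell^2q_k\leqslant C\ell^2g_k. \tag{6}$$

*Definition 5 (Ties):* A pair $(k,t)$ with $t\neq x_k^*$ is an *$h$-tie* if

$$v^*_{k,t}\geqslant q_k\left(1-\frac{h(1+g_k)}n\right)-\ell^3\varepsilon_0.$$

Its *ends* are the BSs $x_k^*$ and $t$.

The next proposition is the main probabilistic step. Its bound does not depend on $K$.

*Proposition 6:* Fix $1\leqslant h\leqslant\ell^{11/2}$. Outside a negligible event, every $h$-tie $(k,t)$ has $g_k\leqslant\ell$, and every BS is an end of at most $Ch\ell^4$ $h$-ties.

*Proof:* *1) Few thresholds are low.* Fix a BS $t$ and a set $\mathcal A$ of transmitters. Consider the maximizer of $\phi$ among the profiles with $\mathcal K_t=\mathcal A$. This profile and its thresholds do not depend on $(g_{k,t})_{k\notin\mathcal A}$. It can equal $\boldsymbol x^*$ only if all these gains lie below their thresholds. Given the other gains, this has probability

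$$\prod_{k\notin\mathcal A}(1-e^{-\tau_{k,t}})\leqslant\exp\Big(-\sum_{k\notin\mathcal A}e^{-\tau_{k,t}}\Big).$$

There are at most $(eS)^{Cn\ell}$ sets $\mathcal A$ of a size allowed by (5). By the union bound, outside a negligible event,

$$\sum_{k\notin\mathcal K_t^*}e^{-\tau_{k,t}}\leqslant Cn\ell^2\quad\text{for all }t. \tag{7}$$

Likewise, the maximizer among the profiles with $x_k=s$ does not depend on $(g_{k,t})_{t\neq s}$. A union bound over $s$ gives, for each $k$,

$$\Pr\Big[\sum_{t\neq x_k^*}e^{-\tau_{k,t}}>\ell\Big]\leqslant Se^{-\ell}. \tag{8}$$

Let $\mathcal E\in\mathcal F$ be the event that (5) and (7) hold. Call $k$ *typical* if $e^{-\ell/2}\leqslant g_k\leqslant\ell$ and the sum in (8) is at most $\ell$. This property is also determined by $\mathcal F$.

*2) Comparison with independent gains.* Condition on $\mathcal F$, with $\boldsymbol x^*=\boldsymbol x$. The unused gains are then independent exponentials conditioned on the event that $\boldsymbol x$ maximizes $\phi$. This event is decreasing in the unused gains, and it is contained in the box $\{g_{k,t}\leqslant\theta_{k,t}\}$.

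Let $\Pr'$ be the product law obtained by conditioning only on the box. Harris' inequality [12] states that, under a product measure, an increasing function and a decreasing function have nonpositive covariance. Hence every increasing function of the unused gains has conditional mean at most its mean under $\Pr'$. Numbers of $h$-ties are increasing, so we may bound their means and upper tails under $\Pr'$.

On $\mathcal E$, by (5) and (6), an $h$-tie satisfies $g_{k,t}\geqslant(1-\eta_k)\theta_{k,t}$, where

$$\eta_k=\frac{Ch(1+g_k)}n+\frac{C\ell^5e^{-\ell}}{ng_k}.$$

For $0<\eta\leqslant1$ and $\tau=\tau_{k,t}$, convexity gives

$${\Pr}'[g_{k,t}\geqslant(1-\eta)\theta_{k,t}]=\frac{e^{\eta\tau}-1}{e^\tau-1}\leqslant\eta. \tag{9}$$

The bound $\eta$ holds trivially for $\eta>1$. If $\eta\leqslant1/\ell$, the same probability is also at most

$$\eta(1+\tau)e^{-(1-\eta)\tau}\leqslant C\eta\left(\ell e^{-\tau}+e^{-\ell/2}\right). \tag{10}$$

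The last inequality follows by separating the cases $\tau\leqslant\ell$ and $\tau>\ell$.

*3) Typical transmitters.* They have $\eta_k\leqslant Ch\ell/n\leqslant1/\ell$. Fix a BS $s$ and note that $Se^{-\ell/2}\leqslant1$. By (7) and (10), the $\Pr'$-mean of the number of their ties $(k,s)$ is at most

$$C\frac{h\ell}n\left(n\ell^3+Ke^{-\ell/2}\right)\leqslant Ch\ell^4.$$

The mean number of their ties $(k,t)$ with $x_k^*=s$ is at most

$$Cn\ell\cdot\frac{h\ell}n\left(\ell^2+Se^{-\ell/2}\right)\leqslant Ch\ell^4.$$

A sum of independent indicators with mean at most $\mu$ exceeds $8\mu$ with probability at most $e^{-\mu}$. This proves the required bound for typical transmitters.

*4) Other transmitters.* By (6) and (8), the probability that $\mathcal E$ holds and $k$ is not typical is at most

$$\pi:=\Pr[M_k>\ell]+\Pr[M_k\leqslant C\ell^2e^{-\ell/2}]+Se^{-\ell}\leqslant CS\ell^2e^{-\ell/2}.$$

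On $\mathcal E$, we have $\eta_k\leqslant\ell^8(1+M_k+1/M_k)/n$. Since $S\geqslant2$, we also have $\Pr[M_k\leqslant z]\leqslant(\beta z)^2$, and therefore $\mathbb E(1+M_k+1/M_k)^{3/2}\leqslant CS$. By (9) and Hölder's inequality, the expected number of ties of non-typical transmitters on $\mathcal E$ is at most

$$KS\,\frac{\ell^8}n\,(CS)^{2/3}\left(CS\ell^2e^{-\ell/2}\right)^{1/3}.$$

As $K\leqslant nS$, the existence of such a tie is negligible. ∎

### C. Approximate Equilibria Are Exact

For a profile $\boldsymbol x$, put $\rho_s=Z_s/Z_s^*$. Call $k$ *displaced* if $x_k\neq x_k^*$.

*Proposition 7:* There is $h_1=C\ell^5$ such that, in a heavy network and outside a negligible event, $(k,x_k)$ is an $h_1$-tie for every $\varepsilon_0$-NE $\boldsymbol x$ and every displaced $k$. In any network, outside a negligible event, at most $Q_0=\exp(C\ell^{10})$ different sets occur as cells of $\varepsilon_0$-NE.

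*Proof:* Let the network be heavy and let $\boldsymbol x$ be an $\varepsilon_0$-NE. Then $\boldsymbol x$ is loaded and $\rho_t\leqslant C\ell^2$ for all $t$. Suppose $x_k^*=s$ and $x_k=t\neq s$. Multiplying (4) by $\rho_t$ gives

$$v_{k,t}^*\geqslant\frac{\rho_t}{\rho_s}\,q_k\left(1-\frac{Cg_k}n\right)-\ell^3\varepsilon_0. \tag{11}$$

In particular, $(k,t)$ is a $C$-tie whenever $\rho_t\geqslant\rho_s$.

Let $t$ maximize $\rho_t$. Every member of $\mathcal K_t\setminus\mathcal K_t^*$ then forms a $C$-tie with $t$. By Prop. 6 and (6),

$$w_t(\rho_t-1)\leqslant\sum_{k\in\mathcal K_t\setminus\mathcal K_t^*}v_{k,t}^*\leqslant C\ell^4\cdot\frac\ell n.$$

Let $s$ minimize $\rho_s$. Every member of $\mathcal K_s^*\setminus\mathcal K_s$ then belongs to a $C$-tie with end $s$, and

$$w_s(1-\rho_s)\leqslant\sum_{k\in\mathcal K_s^*\setminus\mathcal K_s}q_k\leqslant C\ell^4\cdot\frac\ell n.$$

Thus all ratios $\rho_t/\rho_s$ are at least $1-C\ell^5/n$, and (11) proves the first claim.

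By Prop. 6 with $h=h_1$, each cell differs from $\mathcal K_s^*$ only inside a set of $C\ell^9$ transmitters which does not depend on $\boldsymbol x$. This leaves at most $S2^{C\ell^9}$ cells. In a light network, $\ln(K+1)\leqslant C\ell$, and Prop. 3 leaves at most $(K+1)^{Cn\ell}\leqslant\exp(C\ell^{10})$ cells. ∎

It remains to take a union bound over the possible improvements, as in [7], [10]. Here the list of possibilities depends on the gains, and a monotonicity argument deals with this dependence.

*Theorem 8:* Assume (1). With probability at least $1-\delta$, every $1/(Qn^2)$-NE is a NE, and there are at most $Q^S$ NE.

*Proof:* The count follows from Prop. 7. Put $\varepsilon=\varepsilon_0/Q_0^2$, so that $\varepsilon\geqslant1/(Qn^2)$. Let $\mathcal G$ be the event that the $\varepsilon_0$-NE have at most $Q_0$ different cells and that $Z_s\leqslant\bar Z$ in all profiles.

Fix $(k,t)$ and all gains except $z=g_{k,t}$. Let $\mathcal B$ be the set of values $z$ for which $\mathcal G$ holds and some $\varepsilon_0$-NE $\boldsymbol x$ has $0<u_{k,t}-u_k\leqslant\varepsilon$. Call such an $\boldsymbol x$ a *witness* for $z$. A witness has $x_k\neq t$, so among its utilities only $u_{k,t}$ depends on $z$, and it increases with $z$.

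Take $z_0\in\mathcal B$. A witness for any $z\geqslant z_0$ remains an $\varepsilon_0$-NE when the gain is lowered to $z_0$, where $\mathcal G$ holds. Hence all these witnesses together give at most $SQ_0^2$ triples $(x_k,\mathcal K_{x_k},\mathcal K_t)$. Each triple determines $u_k$ and $Z_t\leqslant\bar Z$. It therefore confines $z$ to an interval on which $u_{k,t}$ varies by $\varepsilon$.

The density of $z$ is at most $\beta e^{-z}$, and $\partial u_{k,t}/\partial z=1/(Z_t+z/w_t)$. So each such interval has probability at most $C\varepsilon\bar Z$. Letting $z_0$ decrease to $\inf\mathcal B$ gives $\Pr[z\in\mathcal B]\leqslant CSQ_0^2\varepsilon\bar Z$.

The sum of these bounds over the $KS$ pairs is at most $CS^4\ell e^{-\ell}$, which is negligible. On the rest of $\mathcal G$, no $\varepsilon$-NE admits an improving move. ∎

## IV. Convergence Time under Random Order

We now work outside all the negligible events above, and keep the value $\varepsilon=\varepsilon_0/Q_0^2$.

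### A. Arbitrary Numbers of Transmitters and Base Stations

Put

$$\Delta_k=q_k-v^*_{k,x_k},\qquad \Gamma_k=v_{k,x_k^*}-v_{k,x_k},\qquad H=\sum_sw_s(\rho_s-1-\ln\rho_s)\geqslant0.$$

Both $\Delta_k$ and $\Gamma_k$ vanish unless $k$ is displaced. Summing cell by cell, and using $D=-\sum_sw_s\ln\rho_s$, we get

$$\sum_k\Delta_k=\sum_sw_s(1-\rho_s),\qquad\sum_k\Gamma_k=\sum_sw_s\Big(\frac1{\rho_s}-1\Big),\qquad D=H+\sum_k\Delta_k\leqslant\sum_k\Gamma_k. \tag{12}$$

The last inequality is the usual duality gap bound of concave maximization. The next result shows that the error caused by the discrete choices is only of order $n^{-2}$.

*Proposition 9:* Let $\kappa=S\ell^{18}/n^2$. If the network is light, or if it is heavy and $\boldsymbol x$ is loaded, then $D\leqslant2R+\kappa$.

*Proof:* In a light network, $D\leqslant CS\ell\leqslant\kappa$ by Prop. 3. Otherwise $\Gamma_k\leqslant r_k+CM_k^2/n^2$, and (12) gives

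$$D=2D-D\leqslant2R+\sum_{k\text{ displaced}}\left(CM_k^2/n^2-\Delta_k\right).$$

By (6), $M_k^2/n^2\leqslant C\ell^4q_kg_k/n$. A term of the sum can thus be positive only if $(k,x_k)$ is an $h_1$-tie. By Prop. 6, there are at most $CS\ell^9$ such ties, and they have $g_k\leqslant\ell$. By (6), each contributes at most $C\ell^6/n^2$. ∎

*Theorem 10:* Assume (1). With probability at least $1-\delta$,

$$T_{\rm poll}\leqslant CK\ln K+QK\qquad\text{and}\qquad T_{\rm walk}\leqslant CSK\ln K+QK.$$

If $K\geqslant Q$, then on the same event $T_{\rm poll}\geqslant K\ln(K/2)$.

*Proof:* We use the variable drift argument of [13]. Define the nondecreasing function

$$f(z)=\max\{\varepsilon,\ \min\{S,(z-\kappa)/2\}\},$$

and let $F(D)=\int_0^Ddz/f(z)$. By Props. 4 and 9 and the proof of Theorem 8, every profile that is not a NE has $R\geqslant f(D)$.

A step from deficit $D$ to deficit $D'\leqslant D$ lowers $F$ by at least $(D-D')/f(D)$. One step of random polling lowers $D$ by $R/K$ on average, so it lowers $F$ by at least $1/K$ on average. Since $f(z)\geqslant\min\{S,z/4\}$ for $z\geqslant2\kappa$, the expected time from a profile with deficit $D$ is at most

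$$KF(D)\leqslant K\left(\frac{2\kappa}\varepsilon+\frac DS+4\ln^+\frac D\kappa\right). \tag{13}$$

Now use $D\leqslant CS(\ln K+\ell)$ and $\kappa/\varepsilon=S\ell^{18}e^\ell Q_0^2$.

The random walk chooses among fewer than $KS$ moves, which include all improving best responses. It lowers $D$ by at least $R/(KS)$ on average, so its expected time is at most $S$ times (13).

If $K\geqslant Q$, the network is heavy, and every NE has at most $CS\ell^9\leqslant K/2$ displaced transmitters. Moreover, these lie in one fixed set. Start with all transmitters displaced. Every transmitter outside that set must be polled, which takes at least $K\ln(K/2)$ steps on average. ∎

### B. The Exact Constant for a Fixed Number of Base Stations

*Theorem 11:* Fix $S$ and $\beta$, assume (1), and let $K\to\infty$. Then $T_{\rm poll}/(K\ln K)\to1$ in probability.

*Proof:* The lower bound is in Theorem 10. For the upper bound, fix $\delta$ and $\alpha\in(0,1/2)$. In this proof, implicit constants may depend on $S,\beta,\delta,\alpha$, and $\tilde O$ also hides powers of $\ln K$. The network is heavy for large $K$.

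With probability $1-o(1)$, all $M_k$ are at most $2\ln K$, so that $q_k=O(\ln K/K)$. We may also assume that

$$\#\{(k,t):t\neq x_k^*,\ v^*_{k,t}\geqslant(1-\eta)q_k\}=O(K\eta\ln K)\quad\text{for all }\eta\geqslant1/K. \tag{14}$$

Indeed, by (6) and (9), the $\Pr'$-mean of this count is $O(K\eta\ln K)$. The tail bound used in Prop. 6 gives failure probability at most $1/K$ for each $\eta=2^j/K\leqslant2$. The other values of $\eta$ follow by monotonicity.

*1) Reaching a small deficit.* If a profile is not loaded and $Z_t$ is its smallest load, then (3) gives $R=\Omega(K/(Z_t+1))$. On the other hand, $D\leqslant S\ln(\bar Z/Z_t)$ and $D=O(\ln K)$. Hence $R=\Omega(D)$. By Prop. 9, the same holds for loaded profiles with $D\geqslant d$, for any fixed $d>0$. The drift argument therefore reaches $D\leqslant d$ in $O(K\ln\ln K)$ expected steps. This inequality then persists, and we restart the clock.

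By (6) and (12), $H\leqslant d+\tilde O(1/K)$. Choose $d$ so small that this forces $H\leqslant1$, $\rho_s\in[1/2,2]$ for all $s$, and

$$\sum_sw_s\frac{(\rho_s-1)^2}{\rho_s}\geqslant2(1-\alpha)H. \tag{15}$$

*2) Contraction.* Put $Y=K^2H$, so that $|\rho_s-1|=O(\sqrt Y/K)$. Let $m$ be the number of displaced transmitters. Let $y_k$ be the best response of $k$, and let $b$ be the number of $k$ with $y_k\neq x_k^*$. By (4),

$$v^*_{k,y_k}\geqslant q_k\left(1-\tilde O\big((1+\sqrt Y)/K\big)\right). \tag{16}$$

Then (14) gives $b=\tilde O(1+\sqrt Y)$. One step changes $m$ by $(b-m)/K$ on average.

If $k$ is polled, $H$ changes by exactly $(v^*_{k,y_k}-v^*_{k,x_k})-(u_{k,y_k}-u_k)$. This is zero if $x_k=y_k=x^*_k$. For the at most $m+b$ other transmitters, it is at most $\Delta_k-\Gamma_k+\tilde O(K^{-2})$, by (6) and because $u_{k,y_k}\geqslant u_{k,x_k^*}$. By (12), $\sum_k(\Gamma_k-\Delta_k)$ is the left side of (15).

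Let $\bar m_j$ and $\bar Y_j$ be the means of $m$ and $Y$ after $j$ steps, and let $P$ be a large enough power of $\ln K$. With Jensen's inequality, we obtain

$$\bar m_{j+1}\leqslant\Big(1-\frac1K\Big)\bar m_j+\frac PK\Big(1+\sqrt{\bar Y_j}\Big),$$

$$\bar Y_{j+1}\leqslant\Big(1-\frac{2-2\alpha}K\Big)\bar Y_j+\frac PK\Big(\bar m_j+1+\sqrt{\bar Y_j}\Big).$$

Put $e_j=\max\{K(1-(1-2\alpha)/K)^j,\ P^4\}$. Then $\bar m_j\leqslant P^2e_j$ and $\bar Y_j\leqslant e_j^2$ for all $j$. This is true for $j=0$, and the induction step needs only $\alpha P\geqslant1$ and $2\alpha e_j\geqslant3P^3$. Hence $\bar m_j$ and $\bar Y_j$ are $\tilde O(1)$ for all $j\geqslant j_0:=\lceil K\ln K/(1-2\alpha)\rceil$.

*3) Termination.* Run $J=\lceil K\sqrt{\ln K}\rceil$ more steps after $j_0$. Except with probability $\bar m_{j_0}e^{-J/K}=o(1)$, every transmitter displaced at time $j_0$ is polled in this period. In that case, by (12), the final deficit is at most $X$, where $X$ is the final value of $H$ plus the sum of $\max\{0,q_k-v^*_{k,y_k}\}$ over the $J$ polls.

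By (16) and the bound on $b$, each poll contributes $\tilde O((1+\bar Y_j)/K^3)$ to the mean of $X$. Thus $\mathbb EX=\tilde O(K^{-2})$. Now $\kappa$ is of order $K^{-2}$ and $\kappa/\varepsilon=O(1)$. By (13) and Jensen's inequality, the remaining expected time is $O(K\ln\ln K)$, and the exceptional case adds $o(K\ln K)$.

Thus $T_{\rm poll}\leqslant(1+o(1))K\ln K/(1-2\alpha)$ with probability at least $1-\delta-o(1)$. Since $\alpha$ and $\delta$ are arbitrary, the theorem follows. ∎

## V. Exponentially Long Sequences of Best Responses

In this section, $a_{k,s}=1$ and $w_s=1$. A best response is then a BS with the largest signal to interference plus noise ratio (SINR). We first describe a binary counter at one BS, called the *hub*, and then find it inside a random network.

### A. A Binary Counter

For $1\leqslant i\leqslant m$, put $d_i=2^{i-m-2}$. Consider objects $U_i^0,U_i^1,V_i^0,V_i^1$ with respective weights

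$$a_i,\qquad a_i+d_i,\qquad b_i+d_i,\qquad b_i,$$

where $a_i,b_i>0$ are arbitrary. The number with binary digits $z_m\ldots z_1$ is represented by placing $U_i^{z_i}$ and $V_i^{z_i}$ in the hub for all $i$. The total weight $L$ in the hub does not depend on the number.

To pass from $z$ to $z'=z+1$, let $h$ be the position of the lowest zero digit of $z$, and perform four stages.

1. For $i=1,\dots,h$, the object $U_i^{z_i'}$ enters.
2. For $i=h,\dots,1$, the object $U_i^{z_i}$ leaves.
3. For $i=1,\dots,h$, the object $V_i^{z_i}$ leaves.
4. For $i=h,\dots,1$, the object $V_i^{z'_i}$ enters.

*Proposition 12:* For each object of index $i$, there is a number $I$ such that the other objects in the hub weigh $I$ whenever it enters and $I+d_i$ whenever it leaves.

*Proof:* We use the identity $d_h-\sum_{j=i}^{h-1}d_j=d_i$. In stage 1, the weight just before the entry of index $i$ is $L+\sum_{j<i}a_j$. In stage 2, the weight just after the exit of index $i$ is $L+\sum_{j<i}a_j+d_i$. Thus stage 2 ends with weight $L'=L+d_1$.

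In stage 3, the weight just before the exit of index $i$ is $L'-\sum_{j<i}b_j$. In stage 4, the weight just after the entry of index $i$ is $L'-\sum_{j<i}b_j-d_i$. Subtracting the object's own weight from the last two expressions completes the proof, since none of the four expressions depends on $z$ or $h$. ∎

### B. Finding the Counter in a Random Network

We need the following theorem of Lueker [14]. There is a constant $C$ such that, for $0<\xi<1/2$ and $r\geqslant C\ln(1/\xi)$ independent uniform variables on $[-1,1]$, with probability at least $1-\xi$ every point of $[-1/2,1/2]$ is within $\xi$ of a subset sum. The use of random sums to imitate exponentially precise weights in local search appears in [11].

A variable with density at least $1/8$ on $[-1/2,1/2]$ is a mixture which gives weight $1/8$ to the uniform law on that interval. Rescaling and a Chernoff bound therefore give the following form of the theorem.

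(L) *Let $\xi=4^{-m}$ and $r=\lceil Cm\rceil$. For $r$ independent variables with density at least $1/8$ on $[-1/2,1/2]$, with probability at least $1-2\xi$ every point of $[-1/4,1/4]$ is within $\xi$ of a subset sum.*

*Theorem 13:* Let $a_{k,s}=1$, $w_s=1$, $0<\nu\leqslant1$ and $K\geqslant S^6$. There is an absolute constant $c>0$ such that, with probability tending to one as $S\to\infty$, some profile starts a sequence of at least $2^{c\sqrt S}$ strictly improving best responses.

*Proof:* Call one BS the hub, a second one the *reserve*, and the others *leaves*. Choose $m=\Theta(\sqrt S)$ with $4mr\leqslant S-2$. For each BS, set aside two disjoint pools of $\lfloor S^5/2\rfloor$ transmitters. The construction uses $O(S)$ events, each of which fails with probability $e^{-\Omega(\sqrt S)}$.

*1) Movers.* Put $G=2\ln S$. A *mover* for a leaf $t$ is a transmitter whose gains at the hub and at $t$ lie in $[G,G+1]$ and whose other gains are at most $G/2$. A transmitter has this property with probability $\Omega(S^{-4})$. So the first pool of each leaf contains a mover for it, and we keep the first one.

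The hub gains of these movers are independent, with density at least $1/2$ on $[G,G+1]$. The difference of two of them has density at least $1/8$ on $[-1/2,1/2]$.

Form $2m$ disjoint families of $r$ pairs of movers. In one family, (L) gives a nonempty set of pairs whose differences add up to $d_i$, up to an error $\xi$. Their first and second members form two groups, which we take as $U_i^1$ and $U_i^0$. The weight of a group is its total hub gain. Another family gives $V_i^0$ and $V_i^1$.

Run the counter from $0$ to $2^m-1$. The members of a group enter the hub in a fixed order, and they return to their own leaves in the reverse order. Each member thus sees the same members of its own group on entry and on exit.

*2) Static transmitters.* Using only its second pool, the noise plus received power at any BS can be set within $\xi$ of any target in $[S^2/2,2S^2]$. To see this, take $r$ pairs from the pool. Their gains at this BS add up to at most $S$, while the remaining gains below $1/4$ add up to at least $2S^2$.

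Place the second member of each pair at the BS. Add transmitters with gains below $1/4$ until the total is within $1/4$ of the target. Then exchange the members of a suitable set of pairs. This is possible by (L), since the difference of two unit exponentials has density at least $1/8$ on $[-1/2,1/2]$.

Give the target $S^2$ to the hub, to the reserve, and to the leaves whose movers belong to no group. The noise plus interference at the hub is then always $(1+o(1))S^2$. By Prop. 12, each mover $k$ in a group has a number $I_k=(1+o(1))S^2$ such that its noise plus interference at the hub is

- at most $I_k-d_1/2+2m\xi$ whenever it enters, and
- at least $I_k+d_1/2-2m\xi$ whenever it leaves.

Give its leaf $t$ the target $I_k\,g_{k,t}/g_{k,\rm hub}=(1+o(1))S^2$. Put all unused transmitters at the reserve. Only the movers in the groups are ever polled.

*3) Every move is a best response.* Mover $k$ prefers the hub to its leaf exactly when its noise plus interference at the hub is below a threshold, and this threshold is within $2\xi$ of $I_k$. For large $m$, we have $d_1/2=2^{-m-2}>(2m+2)\xi$. Hence each prescribed move is strictly improving.

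Its SINR at the hub or at its leaf is $(1+o(1))G/S^2$, while at every other BS it is at most $(1+o(1))G/(2S^2)$. Thus each move is a best response. The sequence has at least $2^m$ moves. ∎

For instance, take $K=S^6$, $\nu=1$ and $\delta=1/S$. With high probability, random polling converges from every profile in $\exp(O(\ln^{10}S))$ expected steps. In the same network, a suitable order of best responses from a suitable profile needs $2^{\Omega(\sqrt S)}$ steps.

## VI. Concluding Remarks

Under Rayleigh fading and assumption (1), selfish BS selection in random order reaches an exact NE in expected time nearly linear in $K$ and quasi-polynomial in $S$. For a fixed number of BSs, this time is asymptotically that of polling every transmitter once. Fading alone does not ensure fast convergence, since exponentially long sequences of best responses exist in typical networks.

Three questions remain open here: whether the dependence on $S$ is polynomial, whether the bounded spread in (1) can be removed, and whether similar bounds hold for the cyclic order written in [1, Alg. 1]. We have not tried to optimize the exponent $10$.
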